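# The Competitive Ratio of Markov Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metrical Task Systems whose requests come from a finite Markov chain, and compare the best online policy with the best solution in hindsight. For $n$-point metrics and chains with $m\le n$ states, we show that the worst-case ratio between the two is $\log n\cdot\log m$, up to powers of $\log\log n$. The upper bound makes no assumption on the transition probabilities or the request distributions. For IID requests, and for any fixed number of states, it gives the optimal bound $O(\log n)$ unless the aspect ratio of the metric is extremely large. We obtain a similar bound in terms of the mixing time when the states are hidden. Our lower bound also shows that the recent $O(\log k)$ guarantees for $k$-server with IID requests do not extend to Markov requests.

## 1 Introduction

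In *Metrical Task Systems (MTS)* [BLS92], a server occupies a point of a metric space $(M,d)$ with $n\ge2$ points. Cost functions $c_t\colon M\to[0,\infty]$ arrive one at a time. After seeing $c_t$, the algorithm moves from $s_{t-1}$ to a point $s_t$ and pays $d(s_{t-1},s_t)+c_t(s_t)$. Against adversarial requests, the best randomized competitive ratio on worst-case metrics is $\Theta(\log^2 n)$ [BCLL19, BCR23].

Coester and Tudose [CT26] proposed a stochastic alternative, in which requests are produced by an environment with finitely many states. They showed that a nearly optimal *online* policy can be learned in polynomial time. Their experiments measure this policy against the *offline* optimum, but their theorems do not address that benchmark. We ask how much of the adversarial lower bound survives in their model. The answer is governed by the number of states of the environment.

Formally, there is a set $\mathcal X$ of $m$ states, each with a distribution $\mathcal D_x$ over $\mathcal X\times[0,\infty]^M$. Given the past, the pair $(x_t,c_t)$ is drawn from $\mathcal D_{x_{t-1}}$ and shown to the algorithm. The chain $(x_t)$ is irreducible, with transition matrix $P$ and stationary distribution $p$. The case $m=1$ is that of IID requests.

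Let $g^*$ be the optimal long-run expected cost per step of an online policy, which we assume is finite. Let $\mathrm{OPT}_T$ be the optimal offline cost of the first $T$ requests, and put
$$\mathrm{opt}:=\liminf_{T\to\infty}\mathbb E[\mathrm{OPT}_T]/T .$$
The *competitive ratio* of the instance is $g^*/\mathrm{opt}$.

### 1.1 Our results

We write $\log x$ for $\max\{1,\log_2x\}$. Let $L$ be the number of distance scales of $M$, meaning the number of integers $j$ such that some distance lies in $(5\cdot2^j,10\cdot2^j]$. Set
$$\alpha:=\log n+\log L\cdot\log\log L .$$
Then $\alpha=O(\log n)$ whenever the aspect ratio is at most $\exp(n^{1/\log\log n})$. Since $L\le n^2$, every metric has $\alpha=O(\log n\log\log n)$.

**Theorem 1 (IID requests).** *For IID requests, $g^*\le O(\alpha)\cdot\mathrm{opt}$.*

**Theorem 2 (Markov requests).** *For requests generated by a chain with $m$ states,*
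$$g^*\le O(\alpha\cdot\log m\cdot\log\log m)\cdot\mathrm{opt}.$$

Combined with [CT26, Theorems 1 and 2], these results show that a policy attaining these ratios, up to an additive $\varepsilon$ per step, can be learned from samples in polynomial time.

Theorem 2 holds however slowly the chain mixes. If the chain mixes quickly, the number of states is irrelevant and the states need not be observed.

**Theorem 3 (Hidden states).** *Suppose $P^\tau(x,y)\ge p_y/2$ for all $x,y$. Then some policy that sees only the cost functions has average cost $O(\alpha\cdot\log\tau\cdot\log\log\tau)\cdot\mathrm{opt}$.*

Finally, Theorem 2 is nearly tight for all $m\le n$. For larger $m$, the adversarial bound $O(\log^2 n)$ takes over.

**Theorem 4 (Lower bound).** *For all $m\le n$, there is an instance with at most $n$ points and at most $m$ states whose competitive ratio is*
$$\Omega\Big(\log n\cdot\Big(1+\frac{\log m}{\log\log n}\Big)\Big).$$
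*The same bound, with $k$ in place of $n$, holds for the server problem with at most $k$ servers.*

### 1.2 Related work

**Adversarial MTS.** The ratio on the uniform metric is $\Theta(\log n)$, and the lower bound uses IID requests [BLS92]. The $O(\log^2n)$ bound for general metrics was obtained through tree embeddings [BCLL19, CL19], and later directly by Ebrahimnejad and Lee [EL22]. To our knowledge, nothing better was known for general metrics even with IID requests.

Bubeck, Coester and Rabani [BCR23] proved the matching lower bound. Theorem 4 adapts their construction. From it we take the recursive graphs, the offline path along a geodesic, and the square-root gain from coin tosses. Our change is to use exponentially many parallel branches while keeping the memory of the request generator small.

**Stochastic requests.** Work on Markov paging [KPR00, LPR99, PV25], like [CT26], uses the best online policy as its benchmark. The results closest to ours are by Christou [Chr26] and by Kumar, Levin, Naor and Panigrahi [KLNP26], who show that $k$-server with IID requests is $O(\log k)$-competitive. This does not imply Theorem 1, because the reduction from MTS to $k$-server replaces each task by a correlated sequence of requests.

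**Random perturbations.** We use the memorylessness argument from Follow the Perturbed Leader [KV05], with exponential shifts of distance functions as in [MPX13]. Choosing centers greedily by ball size follows [EL22]. Telescoping ball growth across scales follows [FRT04], and contracting short distances follows [Bar96].

## 2 Preliminaries

Let $\mathcal F_t$ be the history of the input up to time $t$. The notation $O_*(\cdot)$ hides constants that may depend on the instance, but not on the time horizon.

**Balanced costs.** Let $B^cu(s):=\min_{s'}\{d(s,s')+c(s')+u(s')\}$. By [CT26, Section 4], there are functions $u_x\colon M\to\mathbb R$ and numbers $\lambda_x$ with
$$\mathbb E_{(x',c)\sim\mathcal D_x}[B^cu_{x'}]=u_x+\lambda_x\qquad\text{and}\qquad g^*=\sum_xp_x\lambda_x .$$
Each $u_x$ is $1$-Lipschitz, because every $B^cu$ is. By irreducibility, the equation $\phi-P\phi=\lambda-g^*$ has a solution. After adding $\phi_x$ to $u_x$, we may assume that $\lambda_x=g^*$ for all $x$.

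Write $u_t:=u_{x_t}$ and $g:=g^*$, and define the *balanced costs* $\hat c_t:=B^{c_t}u_t-u_t$. Then
$$\mathbb E[\hat c_t(s)+u_t(s)\mid\mathcal F_{t-1}]=u_{t-1}(s)+g\qquad\text{for all }s\in M.\tag{1}$$
Under these costs, staying at any fixed point costs $g$ per step in the long run.

**Claim 5.** *Let $\sigma\le\sigma'$ be stopping times with finite mean.*

(a) *The function $\hat c_t$ is $2$-Lipschitz, and $0\le\hat c_t\le c_t$.*

(b) *The following function of $s$ is nonnegative and $2$-Lipschitz:*
$$\mathbb E\Big[\sum_{\sigma<t\le\sigma'}\hat c_t(s)\,\Big|\,\mathcal F_\sigma\Big]=g\,\mathbb E[\sigma'-\sigma\mid\mathcal F_\sigma]+u_\sigma(s)-\mathbb E[u_{\sigma'}(s)\mid\mathcal F_\sigma].$$

(c) *Every adapted sequence of points $(s_t)$ satisfies*
$$\mathbb E\sum_{\sigma<t\le\sigma'}\hat c_t(s_{t-1})\le g\,\mathbb E[\sigma'-\sigma]+\mathbb E\sum_{\sigma<t\le\sigma'}d(s_{t-1},s_t)+O_*(1).$$

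*Proof.* Since $u_t$ is $1$-Lipschitz, $u_t\le B^{c_t}u_t\le c_t+u_t$, which gives (a). Part (b) follows from (1) by optional stopping. For (c), sum (1) at $s=s_{t-1}$ and use $u_t(s_{t-1})\ge u_t(s_t)-d(s_{t-1},s_t)$. ∎

**Overview of techniques.** We bound the offline cost from below using an auxiliary server, the *leader*. It sits at the minimum of a randomly perturbed work function, in which movement is charged at a price $C$ per unit. The leader's service cost is roughly at most $C$ times the offline cost.

The leader may move a great deal, so we *freeze* it, allowing it to update its position only when the chain visits a given set of states. When this set is a single state, its service cost is exactly $g^*$ per step. We show that shrinking the set by a constant factor increases the cost by a relative amount of only $O(\varepsilon)$, provided that $C$ is about $\alpha\varepsilon^{-1}\log(1/\varepsilon)$. There are $O(\log m)$ such steps, so $\varepsilon\approx1/\log m$ suffices.

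**Paper organization.** Section 3 introduces the leader and proves Theorem 1. Section 4 proves Theorems 2 and 3, and Section 5 proves Theorem 4. Appendix A constructs the perturbation.

## 3 IID requests

The following lemma, proved in Appendix A, concerns only the metric space.

**Lemma 6 (Stable perturbation).** *For every $\varepsilon\in(0,1]$ there are an integrable random function $Z\colon M\to\mathbb R_{\ge0}$, an event $\mathcal E$ of probability at most $1/(10L)$, and a number $1\le C\le O(\alpha\varepsilon^{-1}\log(1/\varepsilon))$ with the following properties.*

(a) *Outside $\mathcal E$, we have $Z(s)-Z(s')<C\,d(s,s')$ for all $s\ne s'$.*

(b) *Let $w\le w'$ be fixed real functions on $M$. Then $w-Z$ and $w'-Z$ almost surely have unique minimizers $s$ and $s'$. Put $a:=\min(w'-Z)-\min(w-Z)$. For every fixed nonnegative $2$-Lipschitz function $h$,*
$$\mathbb E\,h(s)\le(1+\varepsilon)\,\mathbb E\,h(s')+\varepsilon\,\mathbb E\,a .\tag{2}$$
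*Moreover,*
$$\mathbb E[\mathbf 1_{\mathcal E}\,d(s,s')]\le L\cdot\mathbb E[\mathbf 1_{\mathcal E}\,a].\tag{3}$$

Draw $Z$ independently of the input. Define the work function by $w_0:=0$ and
$$w_t(s):=\min_{s'}\{w_{t-1}(s')+\hat c_t(s')+C\,d(s',s)\}.$$
Each $w_t$ is $C$-Lipschitz, so $w_t\ge w_{t-1}$. Following an optimal offline path gives
$$\min w_T\le C\cdot\mathrm{OPT}_T.\tag{4}$$

The *leader* is $s_t:=\arg\min(w_t-Z)$, and we set
$$a_t:=\min(w_t-Z)-\min(w_{t-1}-Z)\ge0.$$
The functions $w_t$ do not depend on $Z$. We may therefore condition on the entire input and apply (2) and (3) to any two of them, with any $h$ determined by the input.

The next claim does not assume independent requests.

**Claim 7 (Service cost of the leader).** *Let $\sigma\le\sigma'$ be stopping times of the input with finite mean. Put $G:=g\,\mathbb E[\sigma'-\sigma]$ and $W:=\mathbb E[\min w_{\sigma'}]$. Then $\mathbb E\sum_{t\le\sigma'}a_t\le W+O_*(1)$, and*
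$$\mathbb E\sum_{\sigma<t\le\sigma'}\hat c_t(s_{t-1})\le(1+\varepsilon)\Big(\frac G{10}+2W\Big)+\varepsilon W+O_*(1).$$

*Proof.* Telescoping gives $\sum_{t\le\sigma'}a_t\le\min w_{\sigma'}+\max Z$, which proves the first bound. Since $\mathcal E$ is independent of the input, the same inequality and (3) give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\le\sigma'}d(s_{t-1},s_t)\Big]\le L\,\mathbb P(\mathcal E)\,W+O_*(1)\le \frac W{10}+O_*(1).\tag{5}$$

Suppose that $\mathcal E$ does not occur. If the minimum defining $w_t(s_t)$ were attained at some $s'\ne s_t$, then $w_t(s')\le w_t(s_t)-C\,d(s',s_t)$. By Lemma 6(a), this contradicts the choice of $s_t$. Hence $w_t(s_t)=w_{t-1}(s_t)+\hat c_t(s_t)$, and so $\hat c_t(s_t)\le a_t$.

On $\mathcal E$, we use $\hat c_t(s_t)\le\hat c_t(s_{t-1})+2d(s_{t-1},s_t)$ and apply Claim 5(c) for each fixed $Z$. Combining the two cases with (5),
$$\mathbb E\sum_{\sigma<t\le\sigma'}\hat c_t(s_t)\le W+\frac G{10}+\frac{3W}{10}+O_*(1).$$
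Finally, apply (2) to $w_{t-1}\le w_t$ with $h=\hat c_t$, and sum over $t$. ∎

*Proof of Theorem 1.* Take $\varepsilon=1$, $\sigma=0$ and $\sigma'=T$. Since $u_t$ does not depend on $t$, equation (1) gives $\mathbb E\,\hat c_t(s_{t-1})=g$. Claim 7 then reads $G\le G/5+5W+O_*(1)$. By (4), $g^*T\le7C\,\mathbb E[\mathrm{OPT}_T]+O_*(1)$, where $C=O(\alpha)$. ∎

## 4 Markov requests

### 4.1 Observed states

We first choose the sets of states on which the leader may update its position.

**Claim 8 (Hierarchy of states).** *There are sets $\mathcal X=A_0\supset A_1\supset\dots\supset A_r=\{x^*\}$, with $r\le\log_{8/7}m$, such that the following holds. Starting from any $y\in A_i\setminus A_{i+1}$, the first state visited in $A_i\setminus\{y\}$ belongs to $A_{i+1}$ with probability at least $1/2$.*

*Proof.* Suppose $|A_i|\ge2$, and let $Q(y,\cdot)$ be the distribution of that first state. Include each element of $A_i$ in a set $R$ independently with probability $1/4$. Since $Q(y,y)=0$, we have $\mathbb E[Q(y,R)\mid y\in R]=1/4$. By Markov's inequality, the set $R':=\{y\in R:Q(y,R)\le1/2\}$ has expected size at least $|A_i|/8$.

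Fix an outcome of at least this size, and let $A_{i+1}:=A_i\setminus R'$. Every $y\in R'$ has $Q(y,A_{i+1})\ge1/2$. In particular, $A_{i+1}$ is nonempty. ∎

Let $T_0<T_1<\dots$ be the visits to $x^*$. Fix $N$, and define $G$ and $W$ as in Claim 7 with $\sigma=T_0$ and $\sigma'=T_N$.

For a set $\mathcal M$ of times containing $T_0$, called *marks*, let $\mathcal M(t)$ be the last mark strictly before $t$. The cost of the leader frozen between marks is
$$S(\mathcal M):=\mathbb E\sum_{T_0<t\le T_N}\hat c_t(s_{\mathcal M(t)}).$$
Let $\mathcal M_i$ be the set of visits to $A_i$. Claim 7 bounds $S(\mathcal M_0)$. At the other end, $S(\mathcal M_r)=G$ by Claim 5(b), because $u_t$ is the same function at all visits to $x^*$.

We pass from $\mathcal M_i$ to $\mathcal M_{i+1}$ in two steps. A *run* is a maximal sequence of consecutive marks of $\mathcal M_i$ at the same state $y\in A_i\setminus A_{i+1}$. Let $\mathcal M_i'$ consist of $\mathcal M_{i+1}$ and the first mark of every run.

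Let $h_y(s)$ be the expected balanced cost at $s$ from a mark at state $y$ until the next mark of $\mathcal M_i$. Define $h'_y(s)$ in the same way for $\mathcal M'_i$. Both functions are nonnegative and $2$-Lipschitz by Claim 5(b). By the strong Markov property,
$$S(\mathcal M_i)=\mathbb E\sum_{t\in\mathcal M_i}h_{x_t}(s_t),\qquad S(\mathcal M'_i)=\mathbb E\sum_{t\in\mathcal M'_i}h'_{x_t}(s_t).$$
Here and below, sums over marks are restricted to $[T_0,T_N)$.

The first step shows that the length of a run does not matter. This is why Theorem 2 does not depend on the mixing time.

**Claim 9 (Freezing runs).** $S(\mathcal M'_i)\le(1+\varepsilon)S(\mathcal M_i)+\varepsilon W+O_*(1)$.

*Proof.* For $y\in A_{i+1}$ we have $h'_y=h_y$, so these marks contribute equally to both sums.

Now let $y\in A_i\setminus A_{i+1}$. Let $\rho_y>0$ be the probability that, from $y$, the next visit to $A_i$ is at a different state. Then $h'_y=h_y+(1-\rho_y)h'_y$, so $h_y=\rho_yh'_y$. Given the past and $Z$, each visit to $y$ is the last of its run with probability $\rho_y$. Hence the marks outside $A_{i+1}$ contribute
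$$\mathbb E\sum_{\text{runs}}h'_y(s_{\text{last}})\ \text{ to }S(\mathcal M_i),\qquad\text{and}\qquad\mathbb E\sum_{\text{runs}}h'_y(s_{\text{first}})\ \text{ to }S(\mathcal M'_i).$$
Here $y$ is the state of the run, and "first" and "last" are its first and last marks.

Condition on the input and apply (2) to $w_{\text{first}}\le w_{\text{last}}$ with $h=h'_y$. The corresponding $a$ equals $\sum_{\text{first}<t\le\text{last}}a_t$. The runs are disjoint in time, so these terms have total expectation at most $W+O_*(1)$. ∎

**Claim 10 (Merging runs).** $S(\mathcal M_{i+1})\le(1+\varepsilon)S(\mathcal M'_i)+2\varepsilon W+O_*(1)$.

*Proof.* For $t\in\mathcal M'_i$, let $b(t)$ be the last visit to $A_{i+1}$ at or before $t$. Splitting time at the marks of $\mathcal M_i'$ gives
$$S(\mathcal M_{i+1})=\mathbb E\sum_{t\in\mathcal M'_i}h'_{x_t}(s_{b(t)}).$$
Apply (2) to $w_{b(t)}\le w_t$ with $h=h'_{x_t}$. This yields
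$$S(\mathcal M_{i+1})\le(1+\varepsilon)S(\mathcal M'_i)+\varepsilon\,\mathbb E\sum_{t'\le T_N}a_{t'}K_{t'},$$
where $K_{t'}$ counts the marks $t\in\mathcal M_i'$ with $b(t)<t'\le t$.

Thus $K_{t'}$ counts the runs that start from time $t'$ onward, before the chain is next in $A_{i+1}$. By Claim 8, each run is followed by a visit to $A_{i+1}$ with conditional probability at least $1/2$. Therefore $\mathbb E[K_{t'}\mid\mathcal F_{t'},Z]\le2$. Since $a_{t'}$ and the event $\{t'\le T_N\}$ are determined by $\mathcal F_{t'}$ and $Z$, the claim follows. ∎

*Proof of Theorem 2.* Take $\varepsilon:=1/(2r+1)$, so that $C=O(\alpha\log m\log\log m)$. Starting from Claim 7, apply Claims 9 and 10 a total of $2r$ times. Since $(1+\varepsilon)^{2r+1}\le e$,
$$G=S(\mathcal M_r)\le e\,(G/10+4W)+O_*(1),\qquad\text{and hence}\qquad G\le15W+O_*(1).\tag{6}$$

Given a large horizon $T$, let $N$ be maximal with $\mathbb E\,T_N\le T$. Then $G=g^*T-O_*(1)$. Return times are IID with finite variance, so $\mathbb E(T_N-T)_+=O_*(\sqrt T)$. By staying at the minimizer of $w_T$ after time $T$, and using (4) and Claim 5(b), we obtain
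$$W\le C\,\mathbb E[\mathrm{OPT}_T]+O_*(\sqrt T).$$
Dividing (6) by $T$ gives $g^*\le15C\cdot\mathrm{opt}$. ∎

### 4.2 Hidden states

*Proof of Theorem 3.* The hypothesis persists when $\tau$ increases, so assume $\tau=2^r$. Let $\mathcal P$ be the law of a block $(c_1,\dots,c_\tau)$ when the chain starts from $p$.

*The policy.* For a $1$-Lipschitz function $u\colon M\to[0,\operatorname{diam}M]$, define
$$v_\tau:=u,\qquad v_{t-1}:=\mathbb E_{\mathcal P}[B^{c_t}v_t\mid c_1,\dots,c_{t-1}].$$
The map $u\mapsto v_0-\min v_0$ is a continuous self-map of a compact convex set. As in [CT26], Brouwer's theorem gives a function $u$ and a number $V$ with $v_0=u+V$.

In each window of $\tau$ steps, the policy starts at a minimizer of $u$, makes the moves attaining $B^{c_t}v_t$, and then returns to its start. Under $\mathcal P$, its expected cost before returning is $V+\min u-\mathbb E\,u(s_\tau)\le V$. Returning at most doubles this. The law of the window converges to $\mathcal P$, so the average cost is at most $2V/\tau$.

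*Independent blocks.* Consider an input of $N$ independent blocks drawn from $\mathcal P$. Put $g:=V/\tau$, and within each block put $u_t:=v_t-(\tau-t)g$. Then (1) holds, and $u_t=u$ at all block boundaries. Hence Claim 5(a) and (b) hold, and Claims 5(c) and 7 hold for $\sigma=0$ and $\sigma'=N\tau$, with the same proofs.

Let $\mathcal M_i$ be the multiples of $2^i$. The leaders frozen at $\mathcal M_i$ and at $\mathcal M_{i+1}$ differ only on the second half of each interval of length $2^{i+1}$. Apply (2) to the start and the midpoint of this interval. For $h$, take the expected cost of the second half given the history up to the midpoint. This gives
$$S(\mathcal M_{i+1})\le(1+\varepsilon)S(\mathcal M_i)+\varepsilon W+O_*(1).$$
Also $S(\mathcal M_r)=NV$. Taking $\varepsilon=1/(2r+1)$ as in (6), we conclude that
$$NV\le15C\,\mathbb E[\text{offline cost of the $N$ blocks}]+O_*(1).$$

*The actual input.* Divide time into windows of length $2\tau$. Since $P^\tau(x,\cdot)\ge p/2$, we can generate each window by first tossing a fair coin. On heads, the state at its midpoint is drawn from $p$ independently of the past. The second halves of the windows with heads are then independent samples from $\mathcal P$, also conditionally on the coins.

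With probability $1-o(1)$, the first $3N$ windows contain $N$ heads. Deleting requests cannot increase the offline cost, so
$$NV\le(15+o(1))\,C\,\mathbb E[\mathrm{OPT}_{6N\tau}]+O_*(1).$$
Therefore $2V/\tau\le180C\cdot\mathrm{opt}$, where $C=O(\alpha\log\tau\log\log\tau)$. ∎

## 5 Lower bound

Fix integers $b\ge4$ and $q\ge1$. Positive integers $h_1,\dots,h_q$ are chosen below.

**The metric.** Each graph $H_\ell$ has two terminals joined by $2^b$ parallel *arms*, labeled by $\{0,1\}^b$. An arm of $H_0$ is a path of two unit edges. An arm of $H_\ell$ consists of $3bh_\ell$ copies of $H_{\ell-1}$ in series. The distance between the terminals is $D_0=2$ and $D_\ell=3bh_\ell D_{\ell-1}$.

The points of $M$ are the midpoints of the arms of all copies of $H_0$ in $H_q$, with shortest-path distances. Each point lies on one arm at each level.

**The requests.** Each routine below is called with a set of *active* points.

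*Routine $0$* takes $b$ time steps. At step $i$ it tosses a fair bit. It *charges* every active point whose level-$0$ label has that bit in position $i$.

*Routine $\ell\ge1$* has three stages.

1. Call routine $\ell-1$ on the whole active set, $bh_\ell$ times.
2. For each $i=1,\dots,b$, repeat the following until both bit values have appeared at least $h_\ell$ times for this $i$. Toss a fair bit, and call routine $\ell-1$ on the active points whose level-$\ell$ label has that bit in position $i$.
3. Repeat stage 1.

Throughout stage 2, a point that is active in this call of routine $\ell$ is *forbidden* unless it lies in the middle third of its level-$\ell$ arm.

At each step, forbidden points have cost $\infty$, other charged points have cost $1$, and all remaining points have cost $0$. The input repeats routine $q$ forever with all points active.

**The parameters.** Write $h=h_\ell$. After $2h$ tosses, the expected shortfall of the rarer value is
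$$\beta:=\mathbb E|\mathrm{Bin}(2h,\tfrac12)-h|=h\binom{2h}h4^{-h}\in[\sqrt h/2,\sqrt h].$$
Each position $i$ therefore takes $2h+2\beta$ tosses in expectation, and a fixed active point is selected by $h+\beta$ of them in expectation.

Let $V_\ell$ be the expected number of charges to a fixed active point during routine $\ell$. Then $V_0=b/2$ and $V_\ell=b(3h+\beta)V_{\ell-1}$. Put $\gamma_\ell:=V_\ell/(bD_\ell)$, so that $\gamma_0=1/4$, and choose $h_\ell:=\lceil2\gamma_{\ell-1}\rceil\le4\gamma_{\ell-1}$. Then
$$\gamma_\ell-\gamma_{\ell-1}=\frac{\beta\,\gamma_{\ell-1}}{3h_\ell}\in\Big[\frac{\sqrt{\gamma_{\ell-1}}}{12},\sqrt{\gamma_{\ell-1}}\Big].$$
Consequently,
$$\gamma_\ell=\Theta((\ell+1)^2)\qquad\text{and}\qquad D_\ell/3\ge2V_{\ell-1}.\tag{7}$$

The state of the chain is the call stack. At each level it records the stage, the loop index, the current bit, and the two bit counts capped at $h_\ell$. The chain on reachable stacks is irreducible and has $(bq)^{O(q)}$ states. The metric has $2^{b(q+1)}(bq)^{O(q)}$ points.

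**Claim 11 (Offline cost).** *An offline algorithm pays at most $2D_q$ per execution of routine $q$.*

*Proof.* We prove the following by induction. A call of routine $\ell$ can be served, without any service cost arising from that call, by moving along a shortest path between the terminals of any fully active copy of $H_\ell$. For $\ell=0$, choose the label that disagrees with all $b$ tosses.

For $\ell\ge1$, choose the arm whose $i$-th bit is the last value tossed for position $i$. That value appeared exactly $h_\ell$ times, so the arm is active in exactly $bh_\ell$ subcalls in each stage. Serve the $j$-th of these $3bh_\ell$ subcalls in the $j$-th copy of $H_{\ell-1}$ along the arm. During a subcall in which the arm is inactive, wait at the first point used for the next active subcall. That next subcall also belongs to stage 2, so the server is in the middle third throughout stage 2.

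Crossing $H_q$ and returning costs $2D_q$. ∎

**Claim 12 (Online cost).** *Every online policy pays at least $V_q$ per execution in expectation.*

*Proof.* Let $F_t(s)$ be the expected number of charges to $s$ from step $t$ to the end of the execution, given $x_t$. Future tosses are fair, so
$$F_t(s)=\mathbf 1[s\text{ is charged at }t]+\sum_{\ell=0}^q\mathbf 1[s\text{ is active in the current call of routine }\ell]\cdot R_\ell .$$
Here $R_\ell\le V_\ell$ accounts for the subcalls of that call which have not yet begun (or for its later steps, when $\ell=0$). It does not depend on $s$.

We show that
$$F_t(s)\le F_t(s')+d(s,s')\qquad\text{whenever }c_t(s')<\infty.\tag{8}$$
Suppose $F_t(s)>F_t(s')$. If both points are active at level $0$, the difference is $1\le d(s,s')$.

Otherwise, there is an $\ell\ge1$ such that both points are active at level $\ell$, but only $s$ is active at level $\ell-1$. Then routine $\ell$ is in stage 2, the level-$\ell$ labels of the two points differ, and $s'$ lies in the middle third of its arm. Using (7), $V_0\ge2$ and $V_i\ge3V_{i-1}$,
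$$d(s,s')\ge D_\ell/3\ge2V_{\ell-1}\ge1+\sum_{i<\ell}V_i\ge F_t(s)-F_t(s').$$

For any online path, (8) gives
$$F_t(s_{t-1})\le d(s_{t-1},s_t)+c_t(s_t)+\mathbb E[F_{t+1}(s_t)\mid\text{past}],$$
where $F_{t+1}$ is read as $0$ if the execution ends at $t$. Sum over the execution. Its first term has expectation $V_q$ regardless of the starting point. ∎

*Proof of Theorem 4.* Executions are IID with finite expected length. Claims 11 and 12 therefore give a ratio of at least $V_q/(2D_q)=\Omega(bq^2)$.

Choose $q:=\lfloor c\log m/\log\log n\rfloor$ for a small constant $c>0$. If $q=0$, the IID lower bound $\Omega(\log n)$ on the uniform metric suffices. Otherwise, choose $b:=\lfloor\log n/(4q)\rfloor\ge4$. The factors $(bq)^{O(q)}$ are then at most $\sqrt m$, and $2^{b(q+1)}\le\sqrt n$. The instance has the required size, and its ratio is $\Omega(q\log n)$.

For the server problem, the case $q=0$ is the classical lower bound for paging. Otherwise, take the metric $M\times\{0,1\}$ with distances $d(s,s')+|i-i'|$, and use $2|M|-1$ servers. Replace each step, with cost function $c$, by two consecutive states $i=0,1$. State $i$ lasts for a geometric time and requests uniformly random points of
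$$U_i:=\{(s,i'):c(s)=\infty\}\cup\{(s,i):c(s)=1\}.$$
The path of Claim 11 pays no service cost, so the offline cost does not increase when the uncovered point follows that path.

An online algorithm may be assumed lazy. It then has one uncovered point, which moves only when requested. We obtain an MTS policy by simulating both states and following the $M$-coordinate of this point. There are two cases.

- The uncovered point ends each state $i$ outside $U_i$. The service cost is then $0$ or $1$. If it is $1$, the uncovered point moved during state $1$.
- The uncovered point ends some state $i$ inside $U_i$. The MTS policy then makes a detour to a point of finite cost, paying at most $K:=2\operatorname{diam}M+1$ extra. If the requests of that state covered $U_i$ in $K$ disjoint intervals, the server algorithm has also paid at least $K$. This covering fails with arbitrarily small probability when the geometric times have large enough mean.

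The MTS policy thus costs at most three times as much as the server algorithm, plus an arbitrarily small amount per step. The construction doubles the numbers of points and states, which affects only constants. ∎

## 6 Limitations and conclusion

The competitive ratio of Markov MTS grows from about $\log n$ to about $\log^2n$ as the environment grows from one state to $n$ states, in proportion to the logarithm of the number of states.

Our bounds differ by powers of $\log\log n$. In particular, for IID requests on metrics with very many distance scales we obtain $O(\log n\log\log n)$ rather than $O(\log n)$. We do not know whether Theorem 2 holds for hidden chains that mix slowly.

For $k$-server we prove only the lower bound, and it is natural to ask for an upper bound close to $\log k\cdot\log m$. The computational question of [CT26], whether the optimal online policy for Markov $k$-server has a polynomial-time constant-factor approximation, is not settled here.

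## Appendix A. Proof of Lemma 6

### A.1 The construction

Let $J$ be the set of the $L$ integers $j$ such that some distance lies in $(5r_j,10r_j]$, where $r_j:=2^j$. Fix $j\in J$ and write $r=r_j$. Let $d_j$ be the shortest-path pseudometric obtained by setting all distances below $r/(8n)$ to zero. Then $d-r/8\le d_j\le d$. Balls $B(\cdot,\cdot)$ are closed and taken with respect to $d$.

Partition $M$ greedily. Among the points not yet assigned, choose a *center* $v$ maximizing $|B(v,r)|$. Its *cell* consists of the unassigned points of $B(v,2r)$. Its *color* is the smallest positive integer not used by an earlier center within distance $15r$. Let $Q_{j,k}$ be the union of the cells of color $k$, and put
$$U_{j,k}:=\{s:d_j(s,Q_{j,k})\le r/4\},\qquad N_j(s):=\frac{|B(s,32r)|}{|B(s,r/2)|}.$$
By telescoping, $\prod_jN_j(s)\le n^6$.

**Claim 13.** *If $s\in U_{j,k}$, then $k\le N_j(s)$. No two points of $U_{j,k}$ have distance in $(5r,10r]$.*

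*Proof.* The balls of radius $r$ around the centers are disjoint, and their sizes do not increase in the order of selection. A center $v$ of color $k$ therefore satisfies $k\le|B(v,16r)|/|B(v,r)|$.

A point $s\in U_{j,k}$ is within distance $r/2$ of some point $y$ in the cell of such a center $v$. Hence $d(s,v)\le5r/2$ and $B(v,16r)\subseteq B(s,32r)$. The greedy choice gives $|B(v,r)|\ge|B(y,r)|\ge|B(s,r/2)|$, which proves the first assertion.

Two points of $U_{j,k}$ associated with the same center are within distance $5r$. If their centers differ, their distance exceeds $15r-5r$. ∎

Put $\Lambda:=\ln(1+\ln(40L^2))>1$ and $f(y):=(y+1)\min\{y+1,\Lambda\}$. Let $\varphi$ be the continuous function that vanishes on $[0,1/8]$ and satisfies $\varphi'=16f(\varphi)$ on $[1/8,1/4]$. The quantity $\varphi+1$ reaches $\Lambda$ within an interval of length $1/16$, and then grows at exponential rate $16\Lambda$. Hence
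$$\varphi(1/4)\ge e^\Lambda-1=\ln(40L^2).$$

Set $\psi_k(x):=16x\ln k+\varphi(x)$. For each scale $j$ and each color $k$ used at that scale, draw an independent exponential variable $Y_{j,k}$ of mean $1$. Define
$$Z_j(s):=\max_{k:\,s\in U_{j,k}}\Big\{Y_{j,k}-\psi_k\big(d_j(s,Q_{j,k})/r_j\big)\Big\},$$
$$Z:=\frac1\eta\sum_{j\in J}r_jZ_j,\qquad \eta:=\frac{\varepsilon}{120\log_2(96/\varepsilon)}.$$
Considering the color of the cell containing $s$ shows that $Z_j(s)\ge0$.

### A.2 The Lipschitz bound

Let $X_j:=\max_k(Y_{j,k}-2\ln k)\ge0$. These variables are independent, and $\mathbb P(X_j>x)\le2e^{-x}$. Using $e^y\le1+ye^y$ and $f(X_j)/(2\Lambda)\le(X_j+1)/2$, we get
$$\mathbb E\,e^{f(X_j)/(2\Lambda)}\le1+\frac{\mathbb E[(X_j+1)^2e^{(X_j+1)/2}]}{2\Lambda}\le e^{K_0/(2\Lambda)}$$
for an absolute constant $K_0$. Put
$$\Gamma:=K_0(1+\log_2(8n))+2\Lambda\ln(20L^2)=O(\alpha).$$

Let $\mathcal E$ be the event that some $X_j$ exceeds $\ln(40L^2)$, or that for some $j_0\in J$,
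$$\sum_{j\in J:\ j_0\le j\le j_0+\log_2(8n)}f(X_j)>\Gamma .$$
By Markov's inequality and a union bound, each alternative has probability at most $1/(20L)$. Note that $\mathbf 1_{\mathcal E}$ is nondecreasing in every $Y_{j,k}$.

*Proof of Lemma 6(a).* Assume that $\mathcal E$ does not occur, and let $\delta:=d(s,s')>0$. Let $k$ attain the maximum defining $Z_j(s)$. The function $\chi(x):=(Y_{j,k}-\psi_k(x))_+$ vanishes at $1/4$, and we extend it by zero beyond that point.

Wherever $\chi(x)>0$ and $x>1/8$, we have $\varphi(x)<Y_{j,k}-2\ln k\le X_j$. Thus $\chi$ has Lipschitz constant at most $16(\ln k+f(X_j))$. Moreover, $Z_j(\cdot)\ge\chi(d_j(\cdot,Q_{j,k})/r_j)$, with equality at $s$. By Claim 13,
$$r_j\big(Z_j(s)-Z_j(s')\big)\le16\big(\ln N_j(s)+f(X_j)\big)\,d_j(s,s').$$
We sum over the scales in three ranges.

- Scales with $r_j>8n\delta$ contribute at most $0$, since $d_j(s,s')=0$.
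- Scales with $\delta<r_j\le8n\delta$ contribute at most $16(6\ln n+\Gamma)\delta$.
- Scales with $r_j\le\delta$ contribute $O(\delta\log n)$, since $0\le Z_j\le2\ln n+\ln(40L^2)$.

Hence (a) holds with $C=O(\alpha/\eta)$. ∎

### A.3 Stability of the minimizer

Any two distinct points have distance in $(5r_j,10r_j]$ for some $j\in J$. By Claim 13, their values of $Z_j$ depend on disjoint sets of variables, and neither value has atoms. Minimizers are therefore almost surely unique.

Fix $w\le w'$, with $s$, $s'$ and $a$ as in Lemma 6(b). Let $I_j$ be the indicator that $d(s,s')\in(5r_j,10r_j]$.

**Claim 14.** *Let $F\ge0$ be a function of $s$ and the variables $Y$ that, for fixed $s$, is nondecreasing in each variable. Then*
$$\mathbb E[F\,I_j]\le e\cdot\mathbb E\big[F\min\{1,\eta a/r_j\}\big].$$

*Proof.* Put $\theta:=r_j/\eta$. Fix a color $k$, and condition on all variables except $Y:=Y_{j,k}$. Separating color $k$ from the other colors at scale $j$, we can write
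$$\min(w-Z)=\min\{\mu,\ \nu-\theta Y\},\qquad\min(w'-Z)=\min\{\mu',\ \nu'-\theta Y\}.$$
Here $\mu\le\mu'$ (possibly infinite) and $\nu\le\nu'$ do not depend on $Y$.

Color $k$ attains $Z_j(s)$ exactly when $Y>y_0:=\max\{0,(\nu-\mu)/\theta\}$, up to a null event. Condition on this event. Then $s$ does not depend on $Y$, and $\xi:=Y-y_0$ is exponential with mean $1$. Since $\nu-\theta y_0\le\mu\le\mu'$, we have
$$a\ge\min\{\theta\xi,\ \nu'-\nu\}.$$
Moreover, if $\theta\xi>\nu'-\nu$, then $\nu'-\theta Y<\mu'$. In that case both $s$ and $s'$ lie in $U_{j,k}$, and $I_j=0$ by Claim 13.

Let $\kappa:=\min\{1,(\nu'-\nu)/\theta\}$. Because $F$ is nondecreasing in $\xi$, the conditional expectations satisfy
$$\mathbb E[F\,I_j]\le\mathbb E[F\,\mathbf 1_{\theta\xi\le\nu'-\nu}]\le\kappa\,\mathbb EF,\qquad \mathbb E[F\min\{1,a/\theta\}]\ge\kappa\,\mathbb E[F\,\mathbf 1_{\xi\ge1}]\ge\frac\kappa e\,\mathbb EF .$$
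Almost surely exactly one color attains $Z_j(s)$, so summing over $k$ proves the claim. ∎

*Proof of Lemma 6(b).* Since $h$ is nonnegative and $2$-Lipschitz,
$$h(s)-h(s')\le\sum_{j\in J}I_j\min\{h(s),20r_j\}.$$
Apply Claim 14 with $F=\min\{h(s),20r_j\}$. Put $K:=12/\varepsilon$, and split the scales according to whether $r_j\le\eta a$, $\eta a<r_j\le K\eta a$, or $r_j>K\eta a$. This gives
$$\sum_j\min\{1,\eta a/r_j\}\min\{h(s),20r_j\}\le40\eta a+20\eta a(1+\log_2K)+\frac{2h(s)}K .$$
By the choice of $\eta$ and $K$, it follows that
$$\mathbb E\,h(s)-\mathbb E\,h(s')\le\frac\varepsilon2\,\mathbb E\,a+\frac\varepsilon2\,\mathbb E\,h(s).$$
Rearranging and using $\varepsilon\le1$ proves (2).

Finally, Claim 14 with $F=\mathbf 1_{\mathcal E}$ gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,d(s,s')]\le\sum_{j\in J}10r_j\,\mathbb E[\mathbf 1_{\mathcal E}I_j]\le10e\eta L\cdot\mathbb E[\mathbf 1_{\mathcal E}\,a].$$
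Since $10e\eta\le1$, this proves (3). ∎
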